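\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,pifont}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\err}{\|\hat{\bth}-\bth_0\|_2}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\yes}{\ding{51}}
\newcommand{\no}{\ding{55}}

\begin{document}

\title{\bf A pathwise proof of the finite-sample error bounds for generalised network autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalised network autoregressive (GNAR) models describe many interacting time series with few parameters. Nason, Salnikov and Cortina-Borja gave finite-sample error bounds for least-squares estimation in the community-$\alpha$ GNAR model. We prove their theorem using only the normal equations and the inequalities of Cauchy--Schwarz, Jensen and Markov. The key step is that, on every realisation, their assumptions bound the error by a weighted root mean square of the innovations, which does not involve the design. The proof therefore needs no independence, no conditioning on the design, no concentration inequality for sums and no union bound. It also halves the constants and removes the logarithmic term. We show separately that independent innovations improve the bound by the square root of the sample size.
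\end{abstract}

\noindent{\it Keywords:} network time series, least squares, nonasymptotic bounds, dependent sub-Gaussian noise.

\section{Introduction}

Time series recorded at the nodes of a network are often too numerous, and too short, for an unrestricted vector autoregression. Network autoregressions deal with this by letting nodes share coefficients; see \citet{knight16}, \citet{zhu17} and \citet{knight20}. Later work includes \citet{armillotta24} for counts, \citet{boetti26} for volatility and \citet{nason24} for communities. The main theorem of \citet[Theorem~2]{nason25}, a paper that we call NSC below, bounds the least-squares error in a model whose communities have their own orders and interact with each other. It consists of a deterministic inequality and a sub-Gaussian tail bound.

Tail bounds for least squares are normally proved by finding cancellation in the products of the design with the noise. This takes independence and a fixed design, as in \citet{rigollet23}, or a martingale argument, as in \citet{abbasi11}. We show that the theorem of NSC requires no cancellation at all.

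\subsection{Contribution and paper structure}

The proof rests on one observation. Within a community, the Cauchy--Schwarz inequality bounds the squared error in terms of the \emph{sum} of the squared innovations. The eigenvalue assumption for that community then divides by its sample size, which turns the sum into an \emph{average}, however unequal the communities are. An average can be handled by Jensen's inequality, whatever the dependence between its terms.

Section~\ref{sec:bounds} states the theorem of NSC and the stronger result that we prove, and compares our argument with earlier ones. Section~\ref{sec:indep}, which the main proof does not use, explains what independence adds. The whole of the main proof is in Appendix~\ref{app:main}, and it quotes no result beyond the three classical inequalities named in the abstract. First, we recall the model.

\subsection{Review of the community-$\alpha$ GNAR model}

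Take a graph whose $d$ nodes are partitioned into non-empty communities $K_1,\dots,K_C$, with a real time series $X_{i,t}$ at each node $i$. Given weights $w_{ij}(t)$, let $Z_{i,t}^{r,c}$ be the sum of $w_{ij}(t)X_{j,t}$ over the nodes $j\in K_c$ at graph distance $r$ from $i$. For $i\in K_c$, the model of NSC reads
\begin{equation}\label{eq:model}
X_{i,t}=\sum_{k=1}^{p_c}\Big\{\alpha_{k,c}X_{i,t-k}
+\sum_{r=1}^{s_k(c)}\Big(\beta_{k,r,c}Z_{i,t-k}^{r,c}
+\sum_{\tilde c\in\mathcal I_c}\gamma_{k,r,c:\tilde c}Z_{i,t-k}^{r,\tilde c}\Big)\Big\}+u_{i,t}.
\end{equation}
Here $p_c$ is the lag order, $s_k(c)$ is the neighbourhood depth, $\mathcal I_c$ lists the other communities that affect $K_c$, and the $u_{i,t}$ are the innovations. Community $K_c$ has $q_c=p_c+(1+|\mathcal I_c|)\sum_{k=1}^{p_c}s_k(c)$ coefficients, and there are $q=\sum_c q_c$ in all.

\section{Finite-sample bounds for GNAR models}\label{sec:bounds}

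\subsection{Least-squares estimation by communities}

Suppose that the process is observed at times $1,\dots,T$, where $T>p:=\max_c p_c$. Let $J_c$ be the set of pairs $(i,t)$ for which \eqref{eq:model} is used in fitting $K_c$. It may be $K_c\times\{p+1,\dots,T\}$ or $K_c\times\{p_c+1,\dots,T\}$. In either case,
\[
1\le |J_c|\le N_c:=|K_c|(T-p_c).
\]
Stacking these equations gives the linear model and its estimator,
\[
\boldsymbol y=\R\bth_0+\bu,\qquad \R=[\R_1|\cdots|\R_C],\qquad
\hat{\bth}=(\R^\top\R)^{-1}\R^\top\boldsymbol y,
\]
where $\bth_0\in\mathbb R^q$ holds the true coefficients. The block $\R_c$ has $q_c$ columns and vanishes outside the rows $J_c$. Since the $J_c$ are disjoint, $\R^\top\R$ is block diagonal with blocks $\R_c^\top\R_c$. We write $\bu_c$ for $\bu$ with the entries outside $J_c$ replaced by zero.

\subsection{Error bounds without independence}

The following are the assumptions of NSC, who also take the process to be stationary and regard the design as fixed.

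\begin{assumptions}
Let $n:=\min_c N_c$. There are positive constants $\tau_c$, $\Gamma$ and $\sigma_i$ such that:
\begin{itemize}
\item[A.1] $\lambda_{\min}(\R_c^\top\R_c)\ge(\tau_cN_c)^{1/2}$ for every $c$.
\item[A.2] Every column of $\R$ has Euclidean norm at most $n^{-1/2}\Gamma$.
\item[A.3] The innovations are independent, and each satisfies
\begin{equation}\label{eq:mgf}
E\exp(zu_{i,t})\le\exp(z^2\sigma_i^2/2)\quad\text{for all }z\in\mathbb R.
\end{equation}
\end{itemize}
\end{assumptions}

Assumption A.1 makes $\hat{\bth}$ well defined, and it asks more of a larger community. Assumption A.2 carries the factor $n^{-1/2}$. Our proof exploits these two normalisations. From A.3 it takes only the marginal condition \eqref{eq:mgf}.

\begin{theorem}[NSC, Theorem 2]\label{th:nsc}
Put
\begin{itemize}
\item $q_{[C]}:=\max_c q_c$ and $\mathcal K_{[C]}:=\min_c|K_c|$,
\item $\tau:=\min_c\tau_c$ and $m:=\tau\mathcal K_{[C]}(T-p)$,
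\item $\sigma:=\max_i\sigma_i$.
\end{itemize}
Under A.1 and A.2,
\begin{equation}\label{eq:nsc1}
\err\le 2m^{-1/2}(Cq_{[C]})^{1/2}\|\R^\top\bu\|_\infty .
\end{equation}
If A.3 holds as well then, for every $\delta>0$, with probability at least $1-2\exp(-\delta^2m)$,
\begin{equation}\label{eq:nsc2}
\err\le 2\sqrt2\,(Cq_{[C]})^{1/2}\sigma\Gamma\big\{(m^{-1}\log q)^{1/2}+\delta\big\}.
\end{equation}
\end{theorem}

We obtain Theorem~\ref{th:nsc} from a stronger statement, in which the design and the probability appear in separate parts.

\begin{theorem}\label{th:main}
Define $V\ge0$ by
\[
V^2:=\sum_{c=1}^C\frac{q_c}{q}\cdot\frac{\|\bu_c\|_2^2}{|J_c|}.
\]
\begin{itemize}
\item[(a)] On every realisation that satisfies A.1 and A.2,
\[
\err\le(q/m)^{1/2}\min\big\{\|\R^\top\bu\|_\infty,\ \Gamma V\big\}.
\]
\item[(b)] If the innovations satisfy \eqref{eq:mgf} then, whatever their joint distribution,
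\[
\Prob(V>x)\le2\exp\{-x^2/(2\sigma^2)\}\quad\text{for all }x>0.
\]
\end{itemize}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. Taking $x=\sigma\delta(2m)^{1/2}$ in Theorem~\ref{th:main} gives
\begin{equation}\label{eq:sharp}
\Prob\big\{\text{A.1 and A.2 hold, and }\err>(2q)^{1/2}\sigma\Gamma\delta\big\}\le2\exp(-\delta^2m).
\end{equation}
The radius here is at most half of that in \eqref{eq:nsc2}, and it has no logarithmic term.

Inequality \eqref{eq:sharp} holds for fixed and random designs alike. This matters in an autoregression. The columns of $\R$ contain the lagged responses, so $\R$ and $\bth_0$ determine every entry of $\bu$ before time $T$. Hence, conditioning on $\R$ does not preserve A.3. Our proof never conditions.

\begin{remark}
The event in part (b) involves neither $\tau_c$ nor $\Gamma$, so these constants may be computed from the observed design. For $0<\eta<1$, with probability at least $1-\eta$,
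\[
\err\le\sigma\Gamma\{2q\log(2/\eta)/m\}^{1/2}
\]
simultaneously for all $\tau_c$ and $\Gamma$ with which the realisation satisfies A.1 and A.2.
\end{remark}

\begin{remark}
In the global-$\alpha$ model, $C=1$ and $V$ is the ordinary root mean square of the innovations. Under A.1, A.2 and \eqref{eq:mgf}, replacing $\delta$ by $\delta q^{-1/2}$ in \eqref{eq:sharp} gives $\err\le\sqrt2\,\sigma\Gamma\delta$ with probability at least $1-2\exp\{-\delta^2\tau d(T-p)/q\}$. This implies the tail bound in Remark~4 of NSC.
\end{remark}

\subsection{Comparison with other proofs}

The proof in Appendix~D of NSC reaches \eqref{eq:nsc1} through a singular value decomposition, the basic inequality of least squares and H\"older's inequality. For \eqref{eq:nsc2}, it fixes the design, assigns a sub-Gaussian parameter to each entry of $\R^\top\bu$, and quotes a maximal inequality. That parameter is inferred from a bound on the second moment. Such an inference is not valid in general, although for a non-random design independence repairs it. We know of no other proof written for this theorem.

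The simplest alternative that we know is assembled from textbook steps. One solves the normal equations, multiplies moment generating functions to bound each entry of $\R^\top\bu$, and takes a union bound over entries and signs; see \citet[Chapter~2]{wainwright19} for the tools and \citet{krikheli18} for a coordinatewise analysis of least squares. The last step can be replaced by a net \citep[Theorem~2.2]{rigollet23}, a Gaussian average \citep{hsu12} or a spherical average \citep{liu25}. For autoregressive designs one needs martingales, usually in self-normalised form; see \citet{abbasi11} and \citet{simpson26}. These methods give more than Theorem~\ref{th:nsc} asks for, and each must first control the moment generating function of a sum of innovations. We omit that step, together with the hypotheses that support it. Table~\ref{tab:compare} summarises the differences.

\begin{table}[ht]
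\centering
\caption{What each route to a tail bound uses: a fixed design; independence or a martingale structure (indep.); concentration of linear combinations of the innovations (sums); and a device for passing from scalars to a norm.}
\label{tab:compare}
\begin{tabular}{lcccl}
Route & fixed design & indep. & sums & device\\
\hline
NSC & \yes & \yes & \yes & maximal inequality\\
Textbook & \yes & \yes & \yes & union bound\\
Self-normalised & \no & \yes & \yes & Gaussian mixture\\
Appendix~\ref{app:main} & \no & \no & \no & Jensen's inequality
\end{tabular}
\end{table}

None of our individual tools is new, and deriving \eqref{eq:nsc1} from the normal equations is routine. NSC themselves apply the Cauchy--Schwarz inequality to a column of $\R$ and the whole of $\bu$, in order to bound a second moment. The use of $\cosh$ as a test function for a norm follows \citet{pinelis94}; see also \citet{juskevicius26}. The Jensen step is the usual convexity argument behind the triangle inequality for Orlicz norms. Our contribution is the pathwise bound by $\Gamma V$ in Theorem~\ref{th:main}(a), which comes from keeping $N_c$ beside $\|\bu_c\|_2^2$ and which makes these tools sufficient.

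\section{The role of independence}\label{sec:indep}

Without independence, Theorem~\ref{th:main}(a) cannot be improved. Take one node, one lag and $\bth_0=0$, and let $X_t=u_t=\varepsilon$ at all times, where $\varepsilon$ is a single fair random sign. Then \eqref{eq:mgf} holds with $\sigma=1$, and A.1 and A.2 hold with $\tau=\Gamma=T-1$. The error equals one for every $T$, and so do both bounds in part (a).

Independent innovations gain a factor $n^{-1/2}$ over \eqref{eq:sharp}. To state this, number the rows $\ell=1,\dots,L$ by time and then by node. Write $\boldsymbol r_\ell$ for the $\ell$th row of $\R$ and $u_\ell$ for its innovation.

\begin{proposition}\label{prop:indep}
Suppose that \eqref{eq:mgf} holds and that each $u_\ell$ is independent of $(\boldsymbol r_1,\dots,\boldsymbol r_\ell,u_1,\dots,u_{\ell-1})$. For any non-random $m,\Gamma>0$, let $B$ be the event that A.2 holds and $\lambda_{\min}(\R^\top\R)\ge m^{1/2}$. Then \eqref{eq:nsc1} holds on $B$ and, for every $\delta>0$,
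\[
\Prob\big[B\cap\{\err>(2q/n)^{1/2}\sigma\Gamma\delta\}\big]\le2\exp(-\delta^2m).
\]
\end{proposition}

The proof is in Appendix~\ref{app:indep}. The hypothesis holds under A.3 for a non-random design. It also holds for a causal GNAR process with non-random weights and independent innovations satisfying \eqref{eq:mgf}.

\begin{remark}
The extra factor is needed for a rate of convergence. Write $\lambda=\lambda_{\min}(\R^\top\R)$. No diagonal entry of $\R^\top\R$ is smaller than $\lambda$, so A.1 and A.2 force $m^{1/2}\le\lambda\le\Gamma^2/n$. Thus, $\tau$ and $\Gamma$ cannot both stay fixed as $T$ grows, and $\Gamma m^{-1/2}\ge(n/\lambda)^{1/2}$.

Now fix the network and the orders, and suppose that $T^{-1}\R^\top\R$ converges in probability to a positive definite matrix $\mathbf G$. At a fixed confidence level $\delta$ is proportional to $m^{-1/2}$, so the radii in \eqref{eq:nsc2} and \eqref{eq:sharp} do not tend to zero. In Proposition~\ref{prop:indep}, however, we may take $m^{1/2}=aT$ and $\Gamma^2=nbT$, with $0<a<\lambda_{\min}(\mathbf G)$ and $b>\max_j\mathbf G_{jj}$. Then $\Prob(B)\to1$, and we recover the classical rate $\err=O_{\Prob}(T^{-1/2})$.
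\end{remark}

\begin{remark}
We have used the formulae by which NSC define $n$ and $\tau$. They also describe $n$ in words as the number of rows of $\R$, and $\tau$ as the largest constant for which $\lambda_{\min}(\R^\top\R)\ge m^{1/2}$. These descriptions can give larger values, and Theorem~\ref{th:nsc} remains true with them. Appendix~\ref{app:main} applies unchanged to the larger $n$, since it uses only $\tau n\ge m$. Proposition~\ref{prop:indep} covers the larger $\tau$.
\end{remark}

\section{Conclusion}

The finite-sample theorem for community-$\alpha$ GNAR models follows from a pathwise inequality and a single use of convexity. It holds with smaller constants and with arbitrary dependence among the innovations and the design. Like NSC, we take A.1 and A.2 as hypotheses, and we have not treated asymptotic normality. A natural next step is to bound the probability of the event $B$ in terms of the network and its weights, perhaps by the small-ball methods that \citet{zheng18} use for restricted vector autoregressions.

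\begin{center}{\large\bf Supplementary Material}\end{center}
\begin{itemize}
\item {\bf Appendix~\ref{app:main}:} Proofs of Theorems~\ref{th:nsc} and~\ref{th:main}.
\item {\bf Appendix~\ref{app:indep}:} Proof of Proposition~\ref{prop:indep}.
\end{itemize}

\appendix
\numberwithin{equation}{section}

\section{Proof of the error bounds}\label{app:main}

\subsection{Bounding the error on each realisation}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
By the definitions, $m\le\tau n$ and $m\le\tau N_c$. Let $\be_c$ be the $c$th block of $\hat{\bth}-\bth_0$. Since $\R^\top\R$ is block diagonal, the normal equations read $\R_c^\top\R_c\be_c=\R_c^\top\bu$. The left side has squared norm at least $\tau N_c\|\be_c\|_2^2$ by A.1, and the right side has $q_c$ entries. Hence,
\begin{equation}\label{eq:master}
\err^2\le\sum_{c=1}^C\frac{q_c\|\R_c^\top\bu\|_\infty^2}{\tau N_c}\le\frac qm\,\|\R^\top\bu\|_\infty^2 .
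\end{equation}
Also $\R_c^\top\bu=\R_c^\top\bu_c$, so the Cauchy--Schwarz inequality and A.2 give $\|\R_c^\top\bu\|_\infty^2\le\Gamma^2\|\bu_c\|_2^2/n$. As $|J_c|\le N_c$, the sum in \eqref{eq:master} is therefore at most
\[
\frac{\Gamma^2}{\tau n}\sum_{c=1}^Cq_c\frac{\|\bu_c\|_2^2}{N_c}\le\frac qm\,\Gamma^2V^2. \qedhere
\]
\end{proof}

\subsection{Bounding the tail of the root mean square}\label{app:tail}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
We have $V^2=\sum a_{i,t}u_{i,t}^2$, where the non-random weights $a_{i,t}=q_c/(q|J_c|)$, for $(i,t)\in J_c$, sum to one. For $z>0$, the function
\[
y\mapsto\cosh(z\sqrt y)=\sum_{k\ge0}\frac{z^{2k}y^k}{(2k)!}
\]
is convex on $[0,\infty)$, because every term is. Jensen's inequality and \eqref{eq:mgf} give
\[
E\cosh(zV)\le\sum a_{i,t}\,E\cosh(zu_{i,t})\le e^{z^2\sigma^2/2}.
\]
By Markov's inequality,
\[
\Prob(V>x)\le e^{z^2\sigma^2/2}/\cosh(zx)\le2e^{z^2\sigma^2/2-zx}.
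\]
Take $z=x/\sigma^2$.
\end{proof}

\subsection{Recovering the original bounds}

\begin{proof}[Proof of Theorem~\ref{th:nsc}]
Since $q\le Cq_{[C]}$, part (a) gives \eqref{eq:nsc1}. By part (b), $V\le\sigma\delta(2m)^{1/2}$ with probability at least $1-2\exp(-\delta^2m)$. On that event, part (a) gives $\err\le(2q)^{1/2}\sigma\Gamma\delta$, which is smaller than the right side of \eqref{eq:nsc2}.
\end{proof}

\section{Proof of Proposition~\ref{prop:indep}}\label{app:indep}

We combine the standard exponential supermartingale, used for example by \citet{abbasi11}, with the convexity argument of Section~\ref{app:tail}.

\begin{proof}
Put $\boldsymbol S=\R^\top\bu$, $W=q^{-1/2}\|\boldsymbol S\|_2$ and $v=\sigma^2\Gamma^2/n$. On $B$, the normal equations give $\err\le(q/m)^{1/2}W$. This implies \eqref{eq:nsc1}, because $W\le\|\boldsymbol S\|_\infty$.

Fix a column $j$ and a real $z$. By \eqref{eq:mgf} and the independence hypothesis, the $\ell$th factor of
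\[
\prod_{\ell=1}^L\exp\big(z\,r_{\ell j}u_\ell-z^2\sigma^2r_{\ell j}^2/2\big)
\]
has conditional mean at most one given $(\boldsymbol r_1,\dots,\boldsymbol r_\ell,u_1,\dots,u_{\ell-1})$, and the earlier factors are functions of these variables. Removing the factors from last to first shows that the product has mean at most one. On $B$, the product is at least $\exp(zS_j-z^2v/2)$ by A.2. Using both signs of $z$, and then the convexity of $y\mapsto\cosh(z\sqrt y)$, we obtain
\[
E\{\mathbb I_B\cosh(zW)\}\le\frac1q\sum_{j=1}^qE\{\mathbb I_B\cosh(zS_j)\}\le e^{z^2v/2}.
\]
Markov's inequality with $z=x/v$ gives $\Prob(B\cap\{W>x\})\le2e^{-x^2/(2v)}$ for $x>0$. Take $x=\delta(2vm)^{1/2}$, for which $(q/m)^{1/2}x=(2q/n)^{1/2}\sigma\Gamma\delta$.
\end{proof}

\end{document}
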